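# A short proof of the co-derivative estimate for inequality systems with calm equality subsystems

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C30, 49J53.

*Key words and phrases.* Mordukhovich co-derivative, normal cone mapping, calmness, Farkas' lemma.

**Abstract.** Henrion, Outrata and Surowiec proved an upper estimate for the co-derivative of the normal cone mapping to a finite system of $C^2$ inequalities. They assume the Mangasarian-Fromovitz Constraint Qualification and calmness of all equality subsystems of the active constraints. This note derives their theorem from the definition of the co-derivative by one projection argument and Farkas' lemma. Neither second-order calculus nor a calmness condition in primal-dual variables is needed. Separate short arguments recover their intermediate calmness results and show that calmness of the equality subsystems alone implies the estimate.

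## 1 Introduction

Stability criteria and optimality conditions for variational inequalities over a set $C$ involve the co-derivative $D^*N_C$ of the normal cone mapping. Let $C$ be given by finitely many $C^2$ inequalities. If the active gradients are linearly independent, an exact formula reduces $D^*N_C$ to the case of an orthant (see [9]). For dependent gradients, Mordukhovich and Outrata [10] obtained an upper estimate under the Mangasarian-Fromovitz Constraint Qualification (MFCQ) and the calmness of a multifunction in primal and dual variables. The main theorem of Henrion, Outrata and Surowiec ([5], Theorem 3.4) replaces the latter hypothesis by calmness of all equality subsystems of the active constraints.

The proof in [5] passes through the result of [10]. A double induction, resting on a long technical lemma, carries calmness from equality systems to mixed systems (Proposition 3.2 and Lemma 3.1 there). A further argument carries it to the primal-dual multifunction (Proposition 3.1 there). Later work has treated regular co-derivatives under weak qualification conditions (see [4], [6]) and limiting co-derivatives under 2-regularity assumptions (see [3]). We are not aware of a shorter proof of the theorem in the literature.

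The purpose of this note is to show that the whole chain can be bypassed. Along a direction of a linearized constraint cone, each active constraint is either tight or strictly decreasing. Calmness of the *single equality subsystem* of tight constraints turns the direction into a true tangent direction at nearby points, and the other constraints stay satisfied. Testing Fréchet normals against these tangents and applying Farkas' lemma in the limit gives the theorem. Both devices have precedents. The splitting into tight and strict constraints is classical under the constant rank condition (see Janin [8]), and tangents to the graph are the usual means of computing regular co-derivatives (see [4], [6]). The point here is that together they yield the limiting estimate directly.

The proof occupies Sections 3.1 and 3.2. Section 3.3, on which it does not depend, gives a brief proof of the intermediate calmness results of [5] and removes MFCQ from the theorem.

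## 2 Notation and basic tools

Let $z\in\Lambda\subseteq\mathbb{R}^p$. The *contingent cone* $T_\Lambda(z)$ consists of all $h$ for which there are $t_l\downarrow0$ and $u_l\to h$ with $z+t_lu_l\in\Lambda$. The *Fréchet normal cone* $\hat N_\Lambda(z)$ consists of all $z^*$ with $\langle z^*,y-z\rangle\le o(\|y-z\|)$ for $y\in\Lambda$. These definitions give

$$\langle z^*,h\rangle\le0\qquad\forall z^*\in\hat N_\Lambda(z),\ \forall h\in T_\Lambda(z).\tag{1}$$

The *Mordukhovich normal cone* $N_\Lambda(z)$ is the set of limits of sequences $z_k^*\in\hat N_\Lambda(z_k)$ with $z_k\to z$ in $\Lambda$. It is empty for $z\notin\Lambda$. The *co-derivative* of a multifunction $\Phi$ is given by

$$D^*\Phi(x,v)(v^*):=\{x^*\mid(x^*,-v^*)\in N_{\operatorname{gr}\Phi}(x,v)\}.$$

Throughout, $F:\mathbb{R}^n\to\mathbb{R}^m$ is twice continuously differentiable and

$$C:=\{x\mid F(x)\le0\},\qquad F(\bar x)=0,\qquad a_i:=\nabla F_i(\bar x).$$

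For $I\subseteq\{1,\dots,m\}$ we put

$$F_I:=(F_i)_{i\in I},\qquad Z_I:=\{x\mid F_I(x)=0\},\qquad C_I:=C\cap Z_I,$$

so that $Z_\emptyset=\mathbb{R}^n$ and $C_\emptyset=C$.

A multifunction $S$ is *calm* at $(\bar y,\bar z)\in\operatorname{gr}S$ if there is some $L$ such that $d(z,S(\bar y))\le L\|y-\bar y\|$ for all $(y,z)\in\operatorname{gr}S$ near $(\bar y,\bar z)$. We say that *all equality subsystems are calm* if every multifunction $\alpha\mapsto\{x\mid F_I(x)=\alpha\}$ is calm at $(0,\bar x)$. Taking $\alpha=F_I(x)$, one then finds $L>0$ and an open neighbourhood $U$ of $\bar x$ such that

$$d(x,Z_I)\le L\|F_I(x)\|_\infty\qquad\forall x\in U,\ \forall I\subseteq\{1,\dots,m\}.\tag{2}$$

We use three standard facts.

*Multipliers.* For $x\in C$, the cone $N_{\mathbb{R}^m_-}(F(x))$ consists of all $\lambda\ge0$ vanishing at the inactive indices. Without any constraint qualification,

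$$\nabla^TF(x)\lambda\in N_C(x)\qquad\forall x\in C,\ \forall\lambda\in N_{\mathbb{R}^m_-}(F(x)).\tag{3}$$

If the gradients active at $x$ are positively linearly independent, every element of $N_C(x)$ has this form ([11], Theorem 6.14). MFCQ at $\bar x$ means that $\nabla^TF(\bar x)\lambda\ne0$ for $0\ne\lambda\ge0$. By compactness of the unit simplex, there is then some $\kappa$ with $\|\lambda\|_1\le\kappa\|\nabla^TF(x)\lambda\|$ for all $\lambda\ge0$ and all $x$ near $\bar x$. Thus MFCQ implies, for all $x\in C$ near $\bar x$,

$$\forall v\in N_C(x)\ \ \exists\lambda\in N_{\mathbb{R}^m_-}(F(x)):\quad v=\nabla^TF(x)\lambda,\quad\|\lambda\|_1\le\kappa\|v\|.\tag{4}$$

*The orthant.* For $\lambda\ge0$, one has $\mu\in D^*N_{\mathbb{R}^m_-}(0,\lambda)(u)$ if and only if, for every $i$,

$$\lambda_iu_i=0,\qquad u_i<0\Rightarrow\mu_i=0,\qquad u_i>0\Rightarrow\mu_i\ge0.\tag{5}$$

This is read off componentwise from $\operatorname{gr}N_{\mathbb{R}_-}=(\mathbb{R}_-\times\{0\})\cup(\{0\}\times\mathbb{R}_+)$ (see also [2]).

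*Farkas' lemma.* For $J\subseteq I$, let

$$Q_{J,I}:=\{h\mid\langle a_i,h\rangle=0\ \ (i\in J),\quad\langle a_i,h\rangle\le0\ \ (i\in I\setminus J)\}.$$

If $\langle\xi,h\rangle\le0$ for all $h\in Q_{J,I}$, then $\xi=\sum_{i\in I}\mu_ia_i$ with $\mu_i\ge0$ for $i\in I\setminus J$.

## 3 The co-derivative under calmness of equality subsystems

### 3.1 Tangent directions at nearby points

Calmness enters the proof only through the following observation.

**Proposition 3.1.** *Assume that all equality subsystems are calm. Let $J\subseteq I$, and let $x_k\to\bar x$ be points of $C$ with $\{i\mid F_i(x_k)=0\}=I$ for all $k$. Then, for each $h\in Q_{J,I}$, there are $h_k\to h$ such that $h_k\in T_{C_J}(x_k)$ for all large $k$.*

*Proof.* Put $K:=\{i\in I\mid\langle a_i,h\rangle=0\}$. Then $J\subseteq K$ and $x_k\in Z_K$. Fix $k$ with $x_k\in U$. For small $t>0$, let $x_k+tu_t$ be a point of $Z_K$ nearest to $x_k+th$. By (2),

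$$\|u_t-h\|\le Lt^{-1}\|F_K(x_k+th)\|_\infty\longrightarrow L\|\nabla F_K(x_k)h\|_\infty\qquad(t\downarrow0).$$

Hence, along some sequence $t\downarrow0$, the $u_t$ converge to a vector $h_k$ with $\|h_k-h\|\le L\|\nabla F_K(x_k)h\|_\infty$. Since $\nabla F_K(\bar x)h=0$, it follows that $h_k\to h$ as $k\to\infty$.

For $i\in I\setminus K$ we have $\langle a_i,h\rangle<0$, and so $\langle\nabla F_i(x_k),h_k\rangle<0$ for all large $k$. Fix such a $k$. For small $t$ in the above sequence, $F_i(x_k+tu_t)<0$ holds for $i\in I\setminus K$ by first-order expansion, and for $i\notin I$ by continuity. Therefore $x_k+tu_t\in C_K\subseteq C_J$, which shows that $h_k\in T_{C_J}(x_k)$. □

### 3.2 The upper estimate

We can now prove Theorem 3.4 of [5].

**Theorem 3.1 (Henrion, Outrata, Surowiec).** *Let $F$ be twice continuously differentiable, $C=\{x\mid F(x)\le0\}$, $F(\bar x)=0$ and $\bar v\in N_C(\bar x)$. Suppose that*

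1. *MFCQ holds at $\bar x$;*
2. *for each $I\subseteq\{1,\dots,m\}$, the multifunction $\alpha\mapsto\{x\mid F_I(x)=\alpha\}$ is calm at $(0,\bar x)$.*

*Then, for all $v^*\in\mathbb{R}^n$,*

$$D^*N_C(\bar x,\bar v)(v^*)\subseteq\bigcup_{\substack{\bar\lambda\ge0\\ \nabla^TF(\bar x)\bar\lambda=\bar v}}\left\{\Big(\sum_{i=1}^m\bar\lambda_i\nabla^2F_i(\bar x)\Big)v^*+\nabla^TF(\bar x)\,D^*N_{\mathbb{R}^m_-}(0,\bar\lambda)\big(\nabla F(\bar x)v^*\big)\right\}.\tag{6}$$

*Proof.* Let $x^*\in D^*N_C(\bar x,\bar v)(v^*)$. By definition, there are $(x_k,v_k)\to(\bar x,\bar v)$ in $\operatorname{gr}N_C$ and $(x_k^*,v_k^*)\to(x^*,v^*)$ with

$$(x_k^*,-v_k^*)\in\hat N_{\operatorname{gr}N_C}(x_k,v_k).$$

By (4), $v_k=\nabla^TF(x_k)\lambda^k$ for a bounded sequence $\lambda^k\in N_{\mathbb{R}^m_-}(F(x_k))$. After passing to a subsequence, $\lambda^k\to\bar\lambda$ and the index sets

$$J:=\{i\mid\lambda_i^k>0\}\ \subseteq\ I:=\{i\mid F_i(x_k)=0\}$$

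do not depend on $k$. Then $\bar\lambda\ge0$, $\nabla^TF(\bar x)\bar\lambda=\bar v$ and $\bar\lambda_i=0$ for $i\notin J$. The symmetric matrices $B_k:=\sum_i\lambda_i^k\nabla^2F_i(x_k)$ converge to $B:=\sum_i\bar\lambda_i\nabla^2F_i(\bar x)$.

First, we keep the point fixed and move the multiplier. By (3), the pair $(x_k,v_k+t\nabla F_i(x_k))$ lies in $\operatorname{gr}N_C$ whenever $i\in I$ and $t\ge-\lambda_i^k$. So $(0,\nabla F_i(x_k))$ is tangent to the graph at $(x_k,v_k)$ for $i\in I$, and so is its negative for $i\in J$. Applying (1) and letting $k\to\infty$ gives

$$\langle a_i,v^*\rangle\ge0\quad(i\in I),\qquad\langle a_i,v^*\rangle=0\quad(i\in J).\tag{7}$$

Second, we keep the multiplier fixed and move the point. Let $h\in Q_{J,I}$, and take $h_k\to h$ from Proposition 3.1. By (3), the smooth map $y\mapsto(y,\nabla^TF(y)\lambda^k)$ sends $C_J$ into $\operatorname{gr}N_C$. For large $k$, its derivative therefore sends $h_k\in T_{C_J}(x_k)$ to a tangent vector $(h_k,B_kh_k)$ of the graph at $(x_k,v_k)$. By (1), $\langle x_k^*-B_kv_k^*,h_k\rangle\le0$, and in the limit

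$$\langle x^*-Bv^*,h\rangle\le0\qquad\forall h\in Q_{J,I}.$$

Farkas' lemma now provides $\mu\in\mathbb{R}^m$ with

$$x^*=Bv^*+\nabla^TF(\bar x)\mu,\qquad\mu_i=0\ \ (i\notin I),\qquad\mu_i\ge0\ \ (i\notin J).$$

It remains to check (5) for $\bar\lambda$ and $u:=\nabla F(\bar x)v^*$, which we do by means of (7). If $\bar\lambda_i>0$, then $i\in J$ and $u_i=0$. If $u_i<0$, then $i\notin I$ and $\mu_i=0$. If $u_i>0$, then $i\notin J$ and $\mu_i\ge0$. Thus $\mu\in D^*N_{\mathbb{R}^m_-}(0,\bar\lambda)(u)$, and (6) follows. □

### 3.3 Two complements – mixed systems and the role of MFCQ

The calmness results of [5] were not needed above, but they are of independent interest. They also admit a brief proof. For $J\subseteq\{1,\dots,m\}$, define the residual of $C_J$ by

$$r_J(x):=\max\{0,\ F_i(x)\ (i=1,\dots,m),\ -F_j(x)\ (j\in J)\}.$$

The next statement contains Proposition 3.2 of [5], as well as the conclusion drawn there from Propositions 3.1 and 3.2 together.

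**Proposition 3.2.** *If all equality subsystems are calm, then there is some $c>0$ such that, for all $x$ near $\bar x$,*

$$d(x,C_J)\le c\,r_J(x)\qquad\forall J\subseteq\{1,\dots,m\}.\tag{8}$$

*Moreover, the multifunctions*

$$\bar H_J(\alpha):=\{x\mid F_i(x)=\alpha_i\ (i\in J),\ \ F_i(x)\le\alpha_i\ (i\notin J)\}$$

*are calm at $(0,\bar x)$, and*

$$M(\vartheta):=\{(x,\lambda)\mid(F(x),\lambda)+\vartheta\in\operatorname{gr}N_{\mathbb{R}^m_-}\}$$

*is calm at $(0,\bar x,\bar\lambda)$ for every $\bar\lambda\ge0$.*

*Proof.* We use downward induction on $J$. Suppose that the estimate in (8) holds near $\bar x$, with a constant $c'$, for all proper supersets of $J$. This is vacuous for the full index set. Let $\ell$ be a Lipschitz constant of $r_J$ near $\bar x$.

For $x$ near $\bar x$, let $y$ be a point of $Z_J$ nearest to $x$. By (2), $\|y-x\|\le Lr_J(x)$, so $y$ is also near $\bar x$. If $y\in C$, then $d(x,C_J)\le Lr_J(x)$. Otherwise $F_j(y)>0$ for some $j\notin J$, and hence

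$$r_{J\cup\{j\}}(y)=r_J(y)\le(1+\ell L)\,r_J(x).$$

In this case

$$d(x,C_J)\le\|x-y\|+d(y,C_{J\cup\{j\}})\le\big(L+c'(1+\ell L)\big)\,r_J(x).$$

As there are finitely many index sets, (8) follows.

Calmness of $\bar H_J$ is immediate, since $\bar H_J(0)=C_J$ and $r_J\le\|\alpha\|_\infty$ on $\bar H_J(\alpha)$.

Finally, let $(x,\lambda)\in M(\vartheta_1,\vartheta_2)$ with $x$ near $\bar x$, and put $J:=\{i\mid F_i(x)+\vartheta_{1i}=0\}$. Then $x\in\bar H_J(-\vartheta_1)$, so (8) yields some $y\in C_J$ with $\|x-y\|\le c\|\vartheta_1\|_\infty$. The vector $\lambda+\vartheta_2$ is nonnegative and vanishes outside $J$. Hence $(y,\lambda+\vartheta_2)\in M(0)$, and this point is within distance $c\|\vartheta_1\|_\infty+\|\vartheta_2\|$ of $(x,\lambda)$. □

**Corollary 3.1.** *Theorem 3.1 remains true without assumption 1.*

*Proof.* MFCQ was used only to obtain (4). Under assumption 2, estimate (8) holds for $J=\emptyset$, and this implies (4) by Lemma A.1 in the appendix. □

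**Remark 3.1.** For affine $F$, assumption 2 always holds. Consequently, the polyhedral estimate in Corollary 3.3 of [5] does not require a strictly feasible direction. On the other hand, assumption 2 cannot be omitted from Theorem 3.1. In Example 1 of [3], MFCQ holds, yet the co-derivative at $\bar v=0$ contains vectors outside the span of the $a_i$, which (6) would exclude.

## Appendix

The following lemma is used only for Corollary 3.1. It is a known consequence of metric subregularity (see [7] and [1], Section 3.2), and we include the standard argument.

**Lemma A.1.** *If $d(y,C)\le c\,r_\emptyset(y)$ for all $y$ in an open neighbourhood $V$ of $\bar x$, then (4) holds with $\kappa=c$ for all $x\in C\cap V$.*

*Proof.* First let $v\in\hat N_C(x)$, and put $G:=\{0\}\cup\{\nabla F_i(x)\mid F_i(x)=0\}$. For $h\in\mathbb{R}^n$ and small $t>0$, let $y_t$ be a point of $C$ nearest to $x+th$. Since $\|y_t-x\|\le2t\|h\|$, we have

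$$t\langle v,h\rangle=\langle v,y_t-x\rangle+\langle v,x+th-y_t\rangle\le o(t)+c\|v\|\,r_\emptyset(x+th).$$

Dividing by $t$ and letting $t\downarrow0$ gives $\langle v,h\rangle\le c\|v\|\max_{g\in G}\langle g,h\rangle$ for all $h$. By separation, $v\in c\|v\|\operatorname{conv}G$, which is the required representation.

A general $v\in N_C(x)$ is a limit of Fréchet normals at points of $C\cap V$ tending to $x$. Their multipliers are bounded, and any cluster point of them satisfies (4). □

## References

[1] M. Benko, On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping, Journal of Nonsmooth Analysis and Optimization, 2 (2021), article 5881.

[2] A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM Journal on Optimization, 6 (1996), 1087-1105.

[3] H. Gfrerer and J.V. Outrata, On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications, Optimization, 65 (2016), 671-700; arXiv:1611.08236.

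[4] H. Gfrerer and J.V. Outrata, On computation of generalized derivatives of the normal-cone mapping and their applications, Mathematics of Operations Research, 41 (2016), 1535-1556.

[5] R. Henrion, J. Outrata and T. Surowiec, On the co-derivative of normal cone mappings to inequality systems, Nonlinear Analysis, 71 (2009), 1213-1226. Statement numbers refer to WIAS Preprint No. 1321, Berlin, 2008.

[6] R. Henrion, A.Y. Kruger and J.V. Outrata, Some remarks on stability of generalized equations, Journal of Optimization Theory and Applications, 159 (2013), 681-697.

[7] A.D. Ioffe and J.V. Outrata, On metric and calmness qualification conditions in subdifferential calculus, Set-Valued Analysis, 16 (2008), 199-227.

[8] R. Janin, Directional derivative of the marginal function in nonlinear programming, Mathematical Programming Study, 21 (1984), 110-126.

[9] B.S. Mordukhovich and J. Outrata, On second-order subdifferentials and their applications, SIAM Journal on Optimization, 12 (2001), 139-169.

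[10] B.S. Mordukhovich and J. Outrata, Coderivative analysis of quasi-variational inequalities with applications to stability and optimization, SIAM Journal on Optimization, 18 (2007), 389-412.

[11] R.T. Rockafellar and R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
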